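# Federations of Federations: Nested Individual Rationality, Approximability, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-organizational scheduling when the participants are themselves federations of organizations. Extending the model of Chen, Durand, and Hatschka (2025), we call a schedule *individually rational* if every organization and every sub-federation does at least as well as in its own best individually rational schedule. Machines are identical, and numbers are encoded in unary.

We determine how the complexity depends on the height of the hierarchy. For both the makespan and the sum of completion times, the decision problem is $\Theta_2^{\mathrm P}$-complete for each constant height of at least two, $\mathrm P^{\mathrm{NP}[\log^{i+1}]}$-complete for height $\log^i$, and $\Delta_2^{\mathrm P}$-complete for unbounded height. Estimating the optimum within $2-\varepsilon$ (makespan) or $m^{1-\varepsilon}$ (sum, on $m$ machines) is just as hard, although the factors $2$ and $m$ are easy. In the original model, which has height one, these two improved estimates are also impossible in polynomial time unless $\mathrm P=\mathrm{NP}$. There, two organizations already make the makespan problem $\Theta_2^{\mathrm P}$-complete, as Chen et al. conjectured. Finally, at height two it is NP-hard to meet all makespan guarantees and the optimum within any fixed factor below $3/2$.

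## 1 Introduction

In multi-organizational scheduling (MOS), organizations pool their machines and jobs [Pascual et al., 2009]. An organization will stay in the pool only if it does no worse than it could alone. Chen, Durand, and Hatschka [2025] formalized this as individual rationality with respect to *optimal* local schedules. They showed that deciding the best achievable makespan is $\Theta_2^{\mathrm P}$-complete, while the analogous problem for the sum of completion times is NP-complete.

Pools are often built in stages. Laboratories share a university cluster, universities form a national grid, and national grids cooperate in turn. A university that joins a grid can still fall back on its own pool, so it will ask for at least what that pool achieves. It also has to keep its promises to its laboratories. The optimum of one MOS instance thus becomes a constraint of the next.

We therefore ask: *what does each further level of federation cost computationally?* The answer could be "nothing", since $\Theta_2^{\mathrm P}$ is closed under tree-shaped dependencies between NP queries [Gottlob, 1995]. We show instead that a level is worth logarithmically many adaptive NP queries, and that approximation does not remove this cost.

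**Main contributions.** We introduce nested individual rationality and classify the resulting problems by the height of the hierarchy (Table 1).

- For the makespan, the lower bounds hold even if organizations join one at a time (Theorem 1). The case of two organizations proves the conjecture of Chen et al., who had shown DP-hardness.
- The optimal makespan is easy to estimate within a factor of $2$. Any fixed smaller factor is coNP-hard at height one, and as hard as the exact problem from height two on (Theorem 2).
- At height one, a known algorithm meets all makespan guarantees and the optimum within $1+\varepsilon$. At height two, every fixed factor below $3/2$ is NP-hard to achieve (Theorem 3).
- For the sum of completion times, we obtain the same classification from height two on, even with a gap of $m^{1-\varepsilon}$ (Theorem 4). At height one this gap is NP-hard, while not cooperating at all is an $m$-approximation.

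Proofs of results marked (⋆) are in the appendix.

**Related work.** Cohen et al. [2011] gave 2-approximations for the makespan of sequential jobs. Cordeiro et al. [2011] studied how relaxing the local constraints reduces the distance to the unconstrained optimum. For local schedules given in the input, Durand and Pascual [2021] gave a $(1+\varepsilon)$-approximation that increases each organization's makespan by a factor of at most $1+\varepsilon$. These models have a single level.

Guarantees for the nodes of a hierarchy appear in cooperative games [Demange, 2004], cluster sharing [Bhattacharya et al., 2013], and fair allocation [Lucet et al., 2026]. To our knowledge, they have not been considered for MOS.

The classes $\mathrm P^{\mathrm{NP}[\log^i]}$ were studied by Castro and Seara [1992]. Schnoebelen [2003] found model-checking problems that are complete for $i=2$. Our upper bound iterates the summation argument of Chen et al. and parallels a bound for query graphs of limited depth [Gharibian and Rudolph, 2022]. Our lower bounds use the lexicographic technique of Krentel [1988] and a variant of the 4-Partition encoding of Garey and Johnson [1979]. Section 4 also borrows from Chen et al. the idea of letting organizations act as bins.

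## 2 Preliminaries

Let $[z]=\{1,\dots,z\}$. An instance $I$ is a rooted tree whose leaves are *organizations* and whose inner nodes are *federations*. Each organization owns at least one machine and a set of non-preemptive jobs with positive integer processing times, also called *sizes*. All machines are identical, and all numbers are encoded in unary.

For a node $v$, let $J_v$ and $\mathcal M_v$ be the jobs and machines owned by the leaves of its subtree. The whole instance has $n$ jobs and $m$ machines. Leaves have *height* zero, and the height of $I$ is that of its root.

**Schedules.** A schedule *for $v$* processes $J_v$ on $\mathcal M_v$, with no two jobs overlapping on a machine. For $\Omega\in\{C_{\max},C_\Sigma\}$, let $\Omega(\sigma,J)$ be the maximum, respectively the sum, of the completion times of the jobs $J$ in $\sigma$. It is zero if $J$ is empty.

**Nested individual rationality.** We define values from the leaves upward. A schedule $\sigma$ for $v$ is *individually rational* if

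$$\Omega(\sigma,J_u)\le \mathrm{val}(u)\quad\text{for every proper descendant } u \text{ of } v .$$

The *value* $\mathrm{val}(v)$ is the minimum of $\Omega(\sigma,J_v)$ over these schedules. Such schedules exist, because optimal schedules for the children can be run side by side. Values are integers, because idle time can be removed. The value of a leaf is its local optimum, so height one is the model of Chen et al.

For $\rho\ge1$, a schedule for the root is *$\rho$-rational* if $\Omega(\sigma,J_v)\le\rho\cdot\mathrm{val}(v)$ for every node $v$, including the root.

**Example 1.** Three organizations own one machine each. $O_1$ has four unit jobs, $O_2$ has no jobs, and $O_3$ has two jobs of size $4$. If all three are children of the root, the optimal makespan is $4$. If $O_1$ and $O_2$ first form a federation, it has value $2$. The unit jobs must then use at least two machines, and the optimal makespan rises to $5$.

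**Central problems.** Let $\Omega\in\{C_{\max},C_\Sigma\}$.

> $\Omega$-NMOS
> **Input:** An instance $I$ and an integer $\tau$.
> **Question:** Is the value of the root at most $\tau$?

In the *$\rho$-gap version*, the value is promised to be at most $\tau$ or at least $\rho\tau$.

We consider three kinds of *height bound*, each with an *associated class*:

- a positive constant, with $\Theta_2^{\mathrm P}=\mathrm P^{\mathrm{NP}[\log]}$;
- $\log^i|I|$ for a fixed integer $i\ge1$, with $\mathrm P^{\mathrm{NP}[\log^{i+1}]}$, that is, polynomial time with $O(\log^{i+1}|I|)$ NP queries;
- no bound, with $\Delta_2^{\mathrm P}=\mathrm P^{\mathrm{NP}}$.

| Height | $C_{\max}$ [T1] | $C_{\max}$, gap $2-\varepsilon$ [T2] | $C_\Sigma$, also with gap $m^{1-\varepsilon}$ [T4] |
|---|---|---|---|
| $1$ | $\Theta_2^{\mathrm P}$-c† | coNP-hard | NP-c† |
| constant $\ge2$ | $\Theta_2^{\mathrm P}$-c | $\Theta_2^{\mathrm P}$-c | $\Theta_2^{\mathrm P}$-c |
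| $\log^i$ | $\mathrm P^{\mathrm{NP}[\log^{i+1}]}$-c | $\mathrm P^{\mathrm{NP}[\log^{i+1}]}$-c | $\mathrm P^{\mathrm{NP}[\log^{i+1}]}$-c |
| unbounded | $\Delta_2^{\mathrm P}$-c | $\Delta_2^{\mathrm P}$-c | $\Delta_2^{\mathrm P}$-c |

*Table 1: "-c" means complete. † Chen et al. [2025] proved these entries for an unbounded number of organizations and without a gap.*

**A source problem.** Given $d\ge0$ and $N\ge1$, put $N_j=N$ for $j\le d$ and $N_{d+1}=1$. Let $\Lambda$ be the set of *indices* $x=(j,\nu)$ with $j\in[d+1]$ and $\nu\in[N_j]$. We call $j$ the *row* of $x$.

An instance of Lex-Matching consists of:

- disjoint $q$-element sets $E_1,E_2,E_3$ and triples $\mathcal T\subseteq E_1\times E_2\times E_3$;
- a perfect matching $\mu_0\subseteq\mathcal T$;
- for each $x\in\Lambda$, an element $e_x\in E_1$ that lies in exactly two triples, $t_x^+$ and $t_x^-$.

Triples belonging to different indices are disjoint. It is promised that for every perfect matching $\mu$ and every row $j$, the set $\{\nu: t^+_{(j,\nu)}\in\mu\}$ equals $[y_j]$ for some $y_j\ge0$. We call $(y_1,\dots,y_{d+1})$ the *profile* of $\mu$. Let $y^*$ be the lexicographically largest profile. The question is whether $y^*_{d+1}=1$.

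**Lemma 1 (⋆).** *Lex-Matching is NP-hard for $d=0$, $\Theta_2^{\mathrm P}$-hard for $d=1$, and $\Delta_2^{\mathrm P}$-hard in general. Every language in $\mathrm P^{\mathrm{NP}[\log^{i+1}]}$ reduces to it so that sufficiently long inputs $\omega$ yield $d+1\le\log^i|\omega|$ and $N\ge|\omega|$.*

Next, we encode matchings by numbers. Let $R=3q+4$, and number the elements of each $E_c$ from $1$ to $q$. An element of $E_c$ with number $i$ gets one *token* for each triple containing it. One of these tokens is *active* and the others are *passive*. Each has size $R^4+iR^c+\theta$, where

- $\theta=1,1,0$ for active tokens with $c=1,2,3$, respectively;
- $\theta=0,0,2$ for passive tokens with $c=1,2,3$, respectively.

A triple $t$ with numbers $i_1,i_2,i_3$ has *capacity*

$$\kappa(t)=3R^4+i_1R+i_2R^2+i_3R^3+2<4R^4 .$$

A *packing* distributes all tokens so that each triple receives exactly its capacity. The *key* of $x$ is the active token of $e_x$. No other token has its size $b_x$.

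**Lemma 2 (⋆).** *In a packing, every triple receives one token of each of its elements, and these are all active or all passive. The triples with active tokens form a perfect matching, and every perfect matching arises in this way. In particular, the total token size equals the total capacity.*

## 3 Minimizing the Makespan

### 3.1 General Complexity

A *chain* of height $d$ consists of organizations $O_1,\dots,O_{d+1}$ and nodes $F_1=O_1,F_2,\dots,F_{d+1}$, where $F_j$ has the children $F_{j-1}$ and $O_j$.

**Theorem 1.** *For every height bound, $C_{\max}$-NMOS is complete for the associated class, even on chains.*

*Proof.* **Containment.** We show, for either objective, that $O((h+1)\log|I|)$ queries suffice at height $h$.

Let $s_a$ be the sum of the values of the nodes of height $a$. It is polynomially bounded. Suppose that $s_0,\dots,s_{a-1}$ are known. Given $s$, we ask whether all nodes $v$ of height at most $a$ have integers $g(v)$ and schedules $\sigma_v$ such that:

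1. $\Omega(\sigma_v,J_u)\le g(u)$ for $u=v$ and for all descendants $u$ of $v$;
2. the numbers $g(v)$ sum to $s_b$ at each height $b<a$, and to at most $s$ at height $a$.

This is an NP query. If $g=\mathrm{val}$ below height $b$, then the schedules at height $b$ are individually rational, so $g\ge\mathrm{val}$ there. For $b<a$, the prescribed sum forces equality. Hence the answer is yes exactly when $s\ge s_a$, and binary search finds $s_a$. Finally, $s_h$ is the value of the root.

**Hardness.** We turn an instance of Lex-Matching into a chain of height $d$. *The first organization has to choose a packing. Each newcomer then optimizes one more entry of its profile, and the newcomer's federation locks this entry in.*

Put $K=10R^4$ and $\lambda=(N+1)(|\Lambda|^2+2)$. Each index in row $1$ gets the *offset* $o_x=N$. List the other indices lexicographically as $x_1,\dots,x_\ell$, and put $o_{x_i}=-(\ell+1-i)(N+1)$. Let

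$$S_1=\lambda K+N,\qquad S_j=3\lambda K+jN\quad(j\ge2).$$

Thus $S_j+N\le S_{j+1}$. The organizations own the following.

- $O_1$ owns $|\mathcal T|$ machines and the *packing jobs*. There is one for each token, of *nominal size* $\lambda$ times the token's size. There is also one for each triple $t$, of nominal size $\lambda(K-\kappa(t))$. Actual sizes equal nominal sizes, except that we add $o_x$ to the key of $x$, and $N_j+1-\nu$ to the job of $t^-_{(j,\nu)}$.
- Each $O_j$, including $O_1$, owns $a_j$ further machines and $a_j$ *blockers* of size $S_j$. Here $a_j=1$ for $j\le d$, and $a_{d+1}=M$ for a parameter $M\ge1$.
- For $j\ge2$, $O_j$ owns a *probe* of size $S_j-\lambda K-o_x\ge2\lambda K$ for each index $x$ in row $j$.

Every job is longer than $N$. For $j\ge2$, some blocker shares a machine in any local schedule of $O_j$, so $\mathrm{val}(O_j)\ge S_j+2\lambda K$.

Given a packing with profile $y$, put each triple's job and tokens on one machine. The *key machine* of $x=(j,\nu)$, which holds its key, has load

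$$\lambda K+o_x+\pi_x,\qquad \pi_x=\begin{cases}0&\text{if }\nu\le y_j,\\ N_j+1-\nu&\text{otherwise.}\end{cases}$$

All other machines have loads in $[\lambda K,\lambda K+N]$. The largest $\pi_x$ in row $j$ is $N_j-y_j$. In particular, the largest load is $S_1+N_1-y_1$.

**Claim 1.1.** *For all $j\in[d+1]$, $\mathrm{val}(F_j)=S_j+N_j-y_j^*$.*

*Proof.* We use induction on $j$. For the upper bound, take a packing with profile $y^*$. Run every blocker alone, and append each probe to the key machine of its index. The probe of an index $x$ in row $i$ ends at $S_i+\pi_x$. Hence $F_i$ finishes at $S_i+N_i-y_i^*$ for every $i\le j$, and the schedule is individually rational.

For the lower bound, take an optimal individually rational schedule for $F_j$. All jobs of $O_i$ end by $S_i+N$. Thus blockers start by time $N$, and the probe of $x$ starts by $\lambda K+o_x+N<\lambda K$. No job can precede a blocker, and no job can follow one in time. So the blockers run alone, and the other jobs share $|\mathcal T|$ machines.

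On each of these machines, the packing jobs have total size at most $\lambda K+2N$. The negative offsets sum to at least $-(N+1)|\Lambda|^2$. The nominal load is therefore less than $\lambda K+\lambda$, and hence at most $\lambda K$. By Lemma 2 its average is $\lambda K$, so it equals $\lambda K$ everywhere. The job of a triple has nominal size above $\lambda K/2$, so each machine has exactly one such job. We obtain a packing, with some profile $y$.

Probes have size at least $2\lambda K$. Each therefore follows all packing jobs on its machine, and no two share a machine. The latest start of the probe of $x_i$ allows only the key machines of $x_1,\dots,x_i$. By induction on $i$, this probe runs on the key machine of $x_i$.

Consequently, $O_i$ finishes no earlier than $S_i+N_i-y_i$ for every $i\le j$. Individual rationality gives $y_i\ge y_i^*$ for all $i<j$. Since $y^*$ is lexicographically largest, these are equalities, and $y_j\le y_j^*$. ⋄

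Set $\tau=S_{d+1}$. The root has value $\tau$ for a yes-instance and $\tau+1$ for a no-instance. All numbers are polynomially bounded, so the theorem follows from Lemma 1 with $M=1$. ∎

The case $d=1$ settles the conjecture of Chen et al.

**Corollary 1.** *In the model of height one, the makespan problem is $\Theta_2^{\mathrm P}$-complete for two organizations.*

The growth in complexity depends on guarantees being inherited. Suppose that values were defined by constraining only the children of each node. On chains, one could then ask in parallel whether each node can meet each target under each pair of candidate values for its children. These are polynomially many nonadaptive queries, so the problem would lie in $\Theta_2^{\mathrm P}$ at every height [Buss and Hay, 1991].

One more level magnifies the difference between $\tau$ and $\tau+1$ to a factor of almost two.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. The $(2-\varepsilon)$-gap version of $C_{\max}$-NMOS is coNP-hard for height one and three organizations. For every height bound other than one, it is hard for the associated class.*

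*Proof.* Fix $\delta\le\min\{\varepsilon/2,1/4\}$ with $\delta>0$, and let $F$ be the chain above. We may assume $\tau\ge2/\delta$, since otherwise the source instance has constant size. Put

$$m'=|\mathcal T|+d,\qquad s=m'+2,\qquad r=\lceil(m'+s)/\delta\rceil,\qquad M=r\tau .$$

This is well defined because $\tau$ does not depend on $M$. The chain has $m'+M$ machines. A new root $F'$ has the children $F$, $U$, and $V$, where:

- $U$ owns $r$ machines and $r\tau$ unit jobs, so $\mathrm{val}(U)=\tau$;
- $V$ owns $s$ machines and $r+s$ jobs of size $\tau$, so $\mathrm{val}(V)\ge2\tau$.

For a no-instance, $\mathrm{val}(F)=\tau+1$. Take the schedule of Claim 1.1 and insert one job of $U$ before each of the $M$ blockers of $O_{d+1}$. Run the jobs of $V$ alone on the machines of $U$ and $V$. This schedule is individually rational, so $\mathrm{val}(F')\le\tau+1$.

For a yes-instance, those $M$ blockers and the jobs of $U$ must end by $\tau$. They use $(M+r)\tau$ units of machine time, which leaves at most $(m'+s)\tau$ units before time $\tau$. Some job of $V$ is therefore processed for at most $\delta\tau$ before time $\tau$. Thus

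$$\mathrm{val}(F')\ge(2-\delta)\tau\ge(2-\varepsilon)(\tau+1).$$

The height is $d+1$. Lemma 1 applies, as the associated classes are closed under complement. ∎

We next allow every guarantee to be violated slightly. At height one, run the algorithm of Durand and Pascual [2021] on near-optimal local schedules [Hochbaum and Shmoys, 1987]. This gives a $\rho$-rational schedule for any fixed $\rho>1$. A second level rules this out.

**Theorem 3.** *For every fixed $\rho\in[1,3/2)$, computing a $\rho$-rational schedule for the makespan is NP-hard, even for height two and five organizations.*

*Proof.* Build $F'$ as above, with $d=0$ and $\delta<3-2\rho$. Let $a=\lceil(1-\delta)\tau\rceil$. A new root $F''$ has the children $F'$, $Y_1$, and $Y_2$, where:

- $Y_1$ owns $r+s$ machines and $r+s$ jobs of size $a$;
- $Y_2$ owns one machine and $s$ jobs of size $2\tau$.

For a yes-instance, $\mathrm{val}(F')\ge\tau+a$. Let $F$, $U$, and $Y_1$ run their own optimal schedules. Put each job of $V$ behind a job of $Y_1$, and run the jobs of $Y_2$ on the machines of $V$. This schedule is individually rational, so $\mathrm{val}(F'')\le2\tau$.

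No schedule satisfies all three of the following conditions:

1. $Y_1$ finishes by $\rho a$;
2. $F'$ finishes by $\rho(\tau+1)$;
3. $Y_2$ finishes by $2\rho\tau$.

Indeed, the blockers and the jobs of $V$, $Y_1$, and $Y_2$ are $M+2r+3s$ jobs of size at least $a$. There are only $M+2r+2s+m'+1$ machines, which is one fewer. So one of these jobs starts at time $a$ or later. It violates its condition, since $2a>\rho a$, $\ a+\tau>\rho(\tau+1)$, and $a+2\tau>2\rho\tau$.

A $\rho$-rational schedule always satisfies (1). For a no-instance, it satisfies (2). For a yes-instance, it satisfies (3) and therefore violates (2). Checking (2) thus decides Lex-Matching. ∎

### 3.2 Algorithmic Results

The factor in Theorem 2 is best possible, by the argument of Graham [1966]. Let $p(J)$ denote the total size of $J$. Let $\mathrm{LB}(v)$ be the maximum of $p(J_v)/|\mathcal M_v|$ and the largest size in $J_v$.

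**Proposition 1.** *For the makespan and any height, $\mathrm{LB}(v)\le\mathrm{val}(v)\le2\,\mathrm{LB}(v)$ holds at every node. A $2$-rational schedule can be computed in polynomial time.*

*Proof.* The lower bound is clear. Among the optimal individually rational schedules for $v$, take one with the smallest sum of completion times. It has no idle time before a job. Every job starts by $p(J_v)/|\mathcal M_v|$, as otherwise it could move to the least loaded machine and finish earlier. This gives the upper bound.

Now label each job with the minimum of $\mathrm{LB}(v)$ over the nodes containing it, and apply list scheduling in order of nondecreasing labels. Jobs with label at most $t$ belong to the maximal nodes with $\mathrm{LB}\le t$. These nodes have disjoint machine sets, so the jobs have total size at most $mt$. A job with label $t$ therefore starts by $t$ and ends by $2t$. ∎

## 4 Minimizing the Sum of Completion Times

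Without constraints, this objective is minimized by scheduling the shortest jobs first (SPT) [Brucker, 1999]. Local optima are therefore easy to compute, and the classification starts one level later.

**Theorem 4.** *$C_\Sigma$-NMOS is NP-complete for height one, and complete for the associated class for every other height bound. For each fixed $\varepsilon\in(0,1/2)$, all these hardness results hold for the gap $\max\{m^{1-\varepsilon},n^{1/2-\varepsilon}\}$.*

*Proof.* Containment follows from SPT at height one, and from the proof of Theorem 1 otherwise. For hardness, we reduce Lex-Matching to an instance of height $d+1$. *We first build a federation that has room for one extra unit job exactly if the answer is yes. We then make this room very valuable.*

The *waiting time* of a job is its start time. The *budget* of an organization is its minimum total waiting time in a local schedule. Its *saving* in a schedule is its budget minus the total waiting time of its jobs. Savings of sets of organizations are added. Individual rationality requires every organization to have nonnegative saving.

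**Construction.** Let $w_x=1$ for indices in rows $1,\dots,d$, and $w_x=2$ for the last index. Put $W=\sum_xw_x$ and $\lambda=W+3$. Every organization below owns one *giant* job per machine. All giants have the same size, which exceeds the sum of all budgets.

- For each triple $t$, there is a *bin* organization with three machines, or $3+w_x$ machines if $t=t_x^+$. It owns the three tokens that $t$ receives in a packing for $\mu_0$, with their sizes multiplied by $\lambda$. Its *capacity* is $\lambda\kappa(t)$.
- For each index $x$, there is a *reader* organization with $w_x$ machines. It owns $w_x$ unit jobs and a *short copy* of the key of $x$, of size $\lambda b_x-w_x$. The last reader also owns a *filler* of size $4\lambda R^4$. A reader's *capacity* is $\lambda b_x$, plus the size of the filler if it has one.

Each capacity is the total size of the organization's non-giant jobs. By SPT, a bin's budget equals its capacity. A reader runs a unit job first and a giant last on each machine, so its budget is its capacity plus $w_x$.

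We call tokens, short copies, and the filler *big*. The *nominal size* of a short copy is $\lambda b_x$. For other big jobs it is their size.

The children of $F_1$ are all bins and the readers of row $1$. For $2\le j\le d+1$, the children of $F_j$ are $F_{j-1}$ and the readers of row $j$. A *hosting schedule* is an individually rational schedule for $F_{d+1}$ that also runs an additional unit job, the *guest*, at time zero.

**Claim 4.1.** *Consider an individually rational schedule for $F_j$ with $j\le d$, or a hosting schedule with $j=d+1$. There is a profile $y$ such that $F_i$ saves at most $y_1+\dots+y_i$ for all $i\le\min\{j,d\}$. In the hosting case, also $y_{d+1}=1$.*

*Proof.* We consider only the readers in $F_j$. No job can wait for a giant, so every machine ends with exactly one giant. Regard each machine as belonging to the owner of its giant. The *load* of an organization is the total size of the non-giant jobs on its machines. Its giants wait at least this long in total.

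The loads sum to at least the total capacity, so the non-giant jobs wait at most $W$ in total. Big jobs are longer than $W$. Hence every machine has at most one big job, which follows all unit jobs on that machine.

The total nominal size of the big jobs on an organization's machines is at most its capacity plus $2+W$. Both this total and the capacity are multiples of $\lambda$, so the total is at most the capacity. Summing over all organizations shows equality everywhere.

The filler, if present, fits only on the last reader. The reader of $x$ therefore holds, on its one remaining machine, either the key of $x$ or its short copy. The other of these two jobs lies in a bin. Counting short copies as keys, the bins receive a packing. Let $\mu$ be its matching and $y$ its profile.

Let the *group* $\Gamma_x$ consist of the reader of $x$ and the bins $t_x^+$ and $t_x^-$. Its machines hold the short copy of $x$ and no other short copy. A bin outside all groups exhausts its budget with the big jobs it holds. So it holds no unit job, its own tokens do not wait, and it saves nothing.

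By Lemma 2 and the disjointness condition, each big job on the machines of $\Gamma_x$ is owned by $\Gamma_x$ or by a bin outside all groups. Suppose that these machines hold $u$ unit jobs, counting the guest, and that $z$ of them lie on machines without a big job. The load of $\Gamma_x$ is its capacity minus $w_x$ plus $u$. Moreover, each of the other $u-z$ unit jobs delays a big job, which must be owned by $\Gamma_x$. Hence

$$0\le\text{saving of }\Gamma_x\le 2w_x-2u+z. \tag{1}$$

Only the bin $t_x^+$ has machines without a big job. It can hold unit jobs only if it holds the short copy, and then at most $w_x$ of them. Thus $z\le w_x$, and $z=0$ unless $t_x^+\in\mu$.

By (1), $u\le1$ when $w_x=1$, and $u\le3$ when $w_x=2$. Counting all unit jobs shows that these bounds are attained. In the hosting case, the last group therefore has $z=2$ and saves nothing, and $y_{d+1}=1$.

Any other group saves at most $z\le1$. If $z=1$, the loads of both its bins equal their capacities, so only the reader can save. Thus no bin saves anything, and the reader of $x$ saves at most one, and only if $t_x^+\in\mu$. ⋄

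**Claim 4.2.** *For $j\le d$, the optimal saving of $F_j$ is $y_1^*+\dots+y_j^*$. A hosting schedule exists if and only if $y^*_{d+1}=1$.*

*Proof.* Take a packing whose matching $\mu$ has profile $y^*$. Run its tokens on the corresponding bins, at most one per machine, before the giants. A reader with $t_x^+\notin\mu$ runs its local schedule. A reader with $t_x^+\in\mu$ exchanges its short copy with the key and sends its unit jobs to the $w_x$ unused machines of $t_x^+$.

Every bin then meets its budget exactly, and each exchanging reader saves $w_x$. If the last reader exchanges, it can spend its saving of two on running the guest before its filler.

Conversely, assume that the formula holds below level $j$, and let $y$ be the profile from Claim 4.1. Individual rationality gives $y_1+\dots+y_i\ge y_1^*+\dots+y_i^*$ for all $i<j$. Successively, $y_i=y_i^*$ for these $i$, and so $y_j\le y_j^*$. Both statements follow by induction. ⋄

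**Creating the gap.** Let $m_0$ be the number of machines so far. Let $K\ge2$ be an integer exceeding the sum of all local optima. For a parameter $M\ge2$, put $H=M^2$ and $D=KH$. Multiply the sizes of all jobs so far, the *old* jobs, by $H$. In any individually rational schedule, old jobs now end before time $D$. Add two children to the root:

- $X$ owns $M$ machines, $M+1$ *long* jobs of size $D$, and a guest of size $H$. By SPT, its budget is $D+H$.
- $Z$ owns one machine and $D+H$ unit jobs.

**(If).** Suppose that a hosting schedule exists. Run it, scaled by $H$, on the old machines. Spread the jobs of $Z$ evenly over the $M+1$ new machines, and append one long job to each. Then $X$ waits exactly $D+H$, and the schedule is individually rational. Each job of $Z$ ends by $(K+1)M$. The sum of completion times is at most

$$(K+1)^2M^3+(M+3)D+2H\le 2(K+1)^2M^3=:\tau .$$

**(Only if).** Suppose that no hosting schedule exists, and consider any individually rational schedule. Call a job of $Z$ *covered* if a long job runs later on its machine. Each covered job adds at least one to the waiting time of $X$.

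Assume that more than $D$ jobs are covered. Then no job of size at least $H$ precedes a job of $X$ on its machine. The long jobs therefore occupy $M+1$ machines, which carry neither old jobs nor the guest. Delete the jobs of $Z$, remove idle time, and divide by $H$. The other $m_0$ machines now carry a hosting schedule, a contradiction.

So at least $H$ jobs are uncovered. Since $D+H<2D$, at most one long job follows another, and at most $m_0+1$ machines have no long job. An uncovered job runs on one of these machines or ends after $D\ge H$. For $i\le H$, the $i$-th earliest uncovered job thus ends no earlier than $i/(m_0+1)$. The sum of completion times is at least

$$\frac{H^2}{2(m_0+1)}=\frac Mc\,\tau,\qquad\text{where } c=4(K+1)^2(m_0+1).$$

The number $c$ is polynomially bounded and independent of $M$. Moreover, $m=M+m_0+1$, and $n$ exceeds the number of old jobs by $(K+1)M^2+M+2$. Choosing $M$ as a sufficiently large polynomial in the size of the source instance gives $M/c\ge\max\{m^{1-\varepsilon},n^{1/2-\varepsilon}\}$. Lemma 1 completes the proof. ∎

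Both exponents are best possible.

**Proposition 2.** *Let $\mathrm{SPT}$ be the unconstrained minimum sum of completion times. At any height, the value of the root lies between $\mathrm{SPT}$ and $\min\{m,\sqrt n+1\}\cdot\mathrm{SPT}$. At height one, running the optimal local schedules is an $m$-approximation.*

*Proof.* Let the sizes be $p_1\ge\dots\ge p_n$, with total $P$. Then $\mathrm{SPT}=\sum_i\lceil i/m\rceil p_i\ge P$. The value of the root is at most the sum of the local optima. This sum is at most the single-machine optimum $\sum_i ip_i\le m\cdot\mathrm{SPT}$.

As in Proposition 1, some optimal individually rational schedule starts every job by $P/m$. The value is therefore also at most $nP/m+P\le(n/m+1)\,\mathrm{SPT}$. Finally, $\min\{m,n/m+1\}\le\sqrt n+1$. ∎

## 5 Conclusion

We extended individual rationality to nested federations and found that the height of the hierarchy determines the number of NP queries needed. From height two on, substantially improving the elementary estimates of the optimum is as hard as the exact problem.

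Three questions remain open. First, at height one we proved only coNP-hardness for the makespan gap $2-\varepsilon$. Is this gap $\Theta_2^{\mathrm P}$-hard? Second, the smallest $\rho$ for which $\rho$-rational makespan schedules can be found efficiently lies between $3/2$ and $2$ unless $\mathrm P=\mathrm{NP}$. What is its value? Third, our reduction for the sum of completion times uses many organizations. Does a constant number suffice?

## References

- A. Bhattacharya, D. Culler, E. Friedman, A. Ghodsi, S. Shenker, and I. Stoica. Hierarchical scheduling for diverse datacenter workloads. *SoCC*, 2013.
- P. Brucker. *Scheduling Algorithms*. Springer, 1999.
- S. Buss and L. Hay. On truth-table reducibility to SAT. *Information and Computation*, 1991.
- J. Castro and C. Seara. Characterizations of some complexity classes between $\Theta_2^p$ and $\Delta_2^p$. *STACS*, 1992.
- J. Chen, M. Durand, and C. Hatschka. Multi-organizational scheduling: Individual rationality, optimality, and complexity. arXiv preprint, May 2025.
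- J. Cohen, D. Cordeiro, D. Trystram, and F. Wagner. Multi-organization scheduling approximation algorithms. *Concurrency and Computation: Practice and Experience*, 2011.
- D. Cordeiro, P.-F. Dutot, G. Mounié, and D. Trystram. Tight analysis of relaxed multi-organization scheduling algorithms. *IPDPS*, 2011.
- G. Demange. On group stability in hierarchies and networks. *Journal of Political Economy*, 2004.
- M. Durand and F. Pascual. Efficiency and equity in the multi organization scheduling problem. *Theoretical Computer Science*, 2021.
- M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
- S. Gharibian and D. Rudolph. On polynomially many queries to NP or QMA oracles. *ITCS*, 2022. arXiv:2111.02296.
- G. Gottlob. NP trees and Carnap's modal logic. *Journal of the ACM*, 1995.
- R. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 1966.
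- D. Hochbaum and D. Shmoys. Using dual approximation algorithms for scheduling problems: Theoretical and practical results. *Journal of the ACM*, 1987.
- M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 1988.
- M. Lucet, N. Benabbou, A. Beynier, and N. Maudet. Multilevel fair allocation with matroid-rank preferences. arXiv:2512.24105, 2026.
- F. Pascual, K. Rzadca, and D. Trystram. Cooperation in multi-organization scheduling. *Concurrency and Computation: Practice and Experience*, 2009.
- P. Schnoebelen. Oracle circuits for branching-time model checking. *ICALP*, 2003.

## A Additional material for Section 2

### A.1 Proof of Lemma 1

Consider a clocked polynomial-time machine with a SAT oracle, and an input $\omega$. Adding dummy queries, we may assume that it makes exactly $d\ell$ queries for every sequence of answers, where $\ell=\lceil c\log_2|\omega|\rceil$ for a constant $c\ge2$. For the three classes, we can take $d=1$, $\ d=\lfloor\log^i|\omega|\rfloor-1$, and $d$ polynomial, respectively. Put $N=2^\ell-1$.

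Call an answer string *supported* if, when the machine is fed these answers, every query answered with $1$ is satisfiable. The true answer string is the lexicographically largest supported string. Indeed, at its first difference from the true string, any larger string answers an unsatisfiable query with $1$.

Cut an answer string into $d$ blocks and read them as binary numbers $y_1,\dots,y_d\in\{0,\dots,N\}$. Call $(y_1,\dots,y_{d+1})$ *admissible* if the string is supported, $y_{d+1}\in\{0,1\}$, and $y_{d+1}=0$ whenever the machine rejects with these answers. The largest admissible vector ends in $1$ exactly if $\omega$ is accepted. For $d=0$ and an NP language, we instead call $(0)$ admissible always, and $(1)$ admissible if $\omega$ is in the language.

In both cases admissibility is an NP predicate, and the zero vector has a known certificate. The Cook–Levin construction gives a 3-CNF formula, together with one satisfying assignment, that has distinguished variables $z_x$ for $x\in\Lambda$. The restrictions of its satisfying assignments to these variables are exactly the assignments in which $z_{(j,\nu)}$ is true if and only if $\nu\le y_j$, for an admissible $y$.

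Apply the reduction from 3-SAT to 3-Dimensional Matching of Garey and Johnson [1979, Theorem 3.2]. It has the following properties.

- Each variable has a ring of alternating "true" and "false" triples, and different rings are disjoint.
- Each internal element of a ring lies in exactly one true and one false triple, and in no other triple.
- A perfect matching uses all true triples or all false triples of each ring.
- The resulting truth assignments are exactly the satisfying ones, and a perfect matching can be computed from a satisfying assignment in polynomial time.

Order the coordinates so that $E_1$ contains internal elements. Let $e_x\in E_1$ be an internal element of the ring of $z_x$, with true triple $t_x^+$ and false triple $t_x^-$. The profiles are then exactly the admissible vectors, and the known assignment supplies $\mu_0$. ∎

### A.2 Proof of Lemma 2

Token sizes lie in $[R^4,\tfrac43R^4)$ and capacities lie in $[3R^4,4R^4)$. So each triple receives exactly three tokens. Adding three tokens in base $R$ produces no carries. Digits $1$, $2$, and $3$ of a capacity are nonzero, so the triple receives one token from each $E_c$, and these digits identify its own three elements.

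Digit $0$ equals $2$. This forces the values of $\theta$ to be $(1,1,0)$ or $(0,0,2)$, so the tokens are all active or all passive. Each element has exactly one active token, so the triples with active tokens form a perfect matching.

Conversely, given a perfect matching, hand the active tokens to its triples and the passive tokens to the remaining triples. This is a packing. Applying it to $\mu_0$ shows that the total token size equals the total capacity. ∎
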